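\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newcommand{\RR}{\mathbb{R}}

\title{MLE convergence speed beyond $p/(2n)$ in exponential families: Dimension threshold and limit of improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the normal location model of dimension $p$, the Kullback--Leibler risk of the maximum likelihood estimator (MLE) from $n$ observations is exactly $p/(2n)$. This value underlies Sheena's $p-n$ criterion for the sample size. It is asked here whether another regular, well-specified exponential family can do better at every parameter value. A family whose risk is smaller than $p/(2n)$ for all parameters and all $n$ is shown to exist if and only if $p\ge3$. For $p\le2$, the normal location model is the only regular family whose $n^{-2}$ coefficient is nowhere positive. In no dimension can this coefficient be uniformly negative. More precisely, if it is everywhere at most $-K/(A+D)$, where $A>0$ is a constant and $D$ is the divergence to a fixed member of the family, then $K\le3p^2/8$. Explicit normal mixtures attain this constant asymptotically as $p\to\infty$. The proofs rest on a differential inequality for the logarithm of the determinant of the Fisher information.
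\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62F12; Secondary 62B10, 35J96

\section{Introduction}

When a parametric model is fitted to an i.i.d.\ sample, one wishes to know how many observations bring the fitted distribution close to the best distribution in the model. Sheena \cite{Sheena21} measures this closeness by the \emph{estimation risk}, the expected Kullback--Leibler (K-L) divergence from the information projection to the distribution with plugged-in MLE. He expands the risk to order $n^{-2}$ and compares it with a threshold $C$. This is his $p-n$ criterion.

If the model contains the true distribution, the first-order term is $p/(2n)$, whatever the model. Models of the same dimension are therefore distinguished only from the second order onward. For the quadratic exponential model (the normal location model), the risk is exactly $p/(2n)$ and the criterion is $n\ge p/(2C)$. For the multinomial model, the second-order term is positive. These are Examples 3 and 4 of \cite{Sheena21}. The general formula for that term has contributions of both signs, which raises three questions:
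\begin{enumerate}
\item Can an exponential family have a smaller risk than the quadratic model at every parameter value?
\item If so, how large can the gain be throughout the parameter space?
\item Can the gain reduce the sample size that is needed to meet the threshold at all parameter values?
\end{enumerate}

These questions are studied here for regular, well-specified exponential families. A gain at every parameter and every $n$ is possible exactly when $p\ge3$. The second and third questions are answered to order $n^{-2}$. At that order, a gain that holds throughout a K-L ball of radius $t$ is at most of order $p^2/(n^2t)$. For gains that hold on the whole parameter space, the best constant in this decay is asymptotic to $3p^2/8$. In particular, for a fixed model and large $n$, not even a fixed fraction of one observation can be saved uniformly.

Second-order expansions of the K-L risk appear in Komaki \cite{Komaki96} and Sheena \cite{Sheena18}. The latter paper proposes the comparison of risks between models, gives the second-order term in a geometric form equivalent to \eqref{identity} below, and notes that second-order terms can be negative. Le Priol et al.\ \cite{LePriol} discuss finite-sample bounds and give the exact risk for the gamma model. These works evaluate or bound the risk of a given model. The present concern is the restriction that the global structure of an exponential family places on its risk function. The dimension threshold recalls Stein's phenomenon \cite{Stein}, whose connection with recurrence and superharmonic functions is developed by Brown \cite{Brown71} and Komaki \cite{Komaki06}. There the model is fixed and the estimator varies. Here the estimator is always the MLE and the model varies.

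The main part of the second-order term is Abreu's scalar curvature \cite{Abreu} of the cumulant-generating function. Theorems asserting that convex solutions of Abreu's equation, or of related fourth-order equations, are quadratic in dimension two are due to Trudinger and Wang \cite{TW}, Li and Jia \cite{LiJia}, Zhou \cite{Zhou} and, recently, Sun, Xing and Xu \cite{SXX}. Those theorems are stated for equations. A risk comparison supplies only a one-sided inequality, for which a direct proof is given below. Three known devices are adapted in it: the maximum principle estimate for the Hessian determinant \cite{TW,Donaldson}, Caffarelli's centered sections \cite{Caffarelli}, and the planar strict convexity estimate of Aleksandrov and Heinz (see \cite{Heinz}).

\subsection{Framework}

Consider the exponential family
\[
\mathcal M=\bigl\{g(x;\theta)=\exp\bigl(\theta\cdot\xi(x)-\Psi(\theta)\bigr)\,\big|\,\theta\in\Theta\bigr\},\qquad
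\Psi(\theta)=\log\int e^{\theta\cdot\xi(x)}d\mu ,
\]
where $\Theta=\{\theta\in\RR^p\,|\,\Psi(\theta)<\infty\}$. The model is called \emph{regular} if $\Theta$ is nonempty and open and $\xi$ is not concentrated on a hyperplane. It is called \emph{quadratic} if $\Theta=\RR^p$ and $\Psi$ is a quadratic polynomial. In that case $\xi$ is normal with a fixed covariance matrix.

The following standard properties of a regular model are used \cite{BN,Brown86}. The function $\Psi$ is convex and lower semicontinuous on $\RR^p$. It is smooth on $\Theta$, with positive definite Hessian $\ddot\Psi$. The dual coordinate $\eta=\nabla\Psi(\theta)$ maps $\Theta$ diffeomorphically onto $H$, the interior of the convex support of $\xi$. The set $H$ is also the interior of the domain of the conjugate function
\[
\Phi(\eta)\triangleq\sup_\theta\{\theta\cdot\eta-\Psi(\theta)\},
\]
and on $H$ one has $\nabla\Phi=\theta$ and $\ddot\Phi=\ddot\Psi^{-1}$. The MLE $\hat\theta$ is the solution of $\nabla\Psi(\hat\theta)=\bar\xi$, where $\bar\xi$ is the sample mean of $\xi$.

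The divergence and the estimation risk are
\begin{align*}
D[\theta\,|\,\tau]&\triangleq\int g(x;\theta)\log\frac{g(x;\theta)}{g(x;\tau)}\,d\mu
=\Psi(\tau)-\Psi(\theta)-(\tau-\theta)\cdot\eta(\theta),\\
R_n(\theta)&\triangleq E_\theta\bigl[D[\theta\,|\,\hat\theta]\bigr].
\end{align*}
When the MLE does not exist, the loss may be given any value in $[0,\infty]$; all results hold under every such convention. The true distribution is taken to be $g(x;\theta)$, so it is its own information projection. A lower bound for $\sup_\theta R_n(\theta)$ is also a lower bound for the maximal estimation risk over any class of true distributions containing $\mathcal M$.

Section \ref{sec:risk} establishes the dimension threshold. Section \ref{sec:bound} bounds the gain and applies the bound to the $p-n$ criterion. The longer proofs are in the Appendix.

\section{Estimation Risk for Low and High Dimensions}
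\label{sec:risk}

\subsection{Second-Order Term}

Subscripts on $\Psi$ denote derivatives in $\theta$, $(\Psi^{ij})=\ddot\Psi^{-1}$, and repeated indices are summed. Define
\[
\rho_1\triangleq\Psi^{il}\Psi^{jm}\Psi^{kh}\Psi_{ijk}\Psi_{lmh},\qquad
\rho_2\triangleq\Psi^{ij}\Psi^{lm}\Psi^{kh}\Psi_{ijk}\Psi_{lmh},\qquad
\rho_3\triangleq\Psi^{ij}\Psi^{kl}\Psi_{ijkl}.
\]
For a well-specified model, the $n^{-2}$ coefficient in Corollary 1 of \cite{Sheena21} is
\begin{equation}
\label{coef}
c(\theta)\triangleq\frac{10\rho_1+9\rho_2-9\rho_3}{24}.
\end{equation}
Put
\[
u\triangleq\log\det\ddot\Psi,\qquad
Lf\triangleq\Psi_{ij}\frac{\partial^2f}{\partial\eta_i\partial\eta_j}
=\frac{\partial}{\partial\theta^i}\Bigl(\Psi^{ij}\frac{\partial f}{\partial\theta^j}\Bigr).
\]

\begin{prop}
\label{prop:second}
For every regular model and every $\theta\in\Theta$,
\begin{gather}
\liminf_{n\to\infty}n^2\Bigl(R_n(\theta)-\frac p{2n}\Bigr)\ge c(\theta),\label{liminf}\\
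24\,c=\rho_1-9Lu.\label{identity}
\end{gather}
\end{prop}
\begin{proof}
See Section \ref{app:second}.
\end{proof}

Identity \eqref{identity} is equivalent to equations (23) and (37) of \cite{Sheena18} with $\alpha=1$. The one-sided form \eqref{liminf} needs no moment condition on the MLE. The quantity $Lu=-\partial^2\Psi^{ij}/\partial\theta^i\partial\theta^j$ is, up to normalization, Abreu's scalar curvature.

\medskip\noindent
-- \textit{Example 1: Classical Models} --

In the quadratic model, $R_n(\theta)=p/(2n)$ and $c=0$. In the gamma model with known shape $a$, $c=11/(12a)$. In the multinomial model with probabilities $m_0,\ldots,m_p$,
\[
c=\frac{5M-6p-5}{12}>0,\qquad M=\sum_i m_i^{-1}\ge(p+1)^2,
\]
by equation (41) of \cite{Sheena18} with $\alpha=1$. (The value $(M-1)/12$ in Example 4 of \cite{Sheena21} is the coefficient for the reversed loss $D[\hat\theta\,|\,\theta]$.)

\subsection{Dimensions One and Two}

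In low dimensions, the second-order term of a non-quadratic model must be positive somewhere. No growth, moment or completeness condition beyond regularity is assumed.

\begin{theo}
\label{theo:rigid}
Let $\mathcal M$ be regular and $p\le2$. If $c(\theta)\le0$ for all $\theta\in\Theta$, then $\mathcal M$ is quadratic. Consequently, if $\mathcal M$ is not quadratic, there is a $\theta\in\Theta$ such that
\[
\liminf_{n\to\infty}n^2\Bigl(R_n(\theta)-\frac p{2n}\Bigr)>0 .
\]
\end{theo}
\begin{proof}
See Section \ref{app:rigid}.
\end{proof}

\noindent
-- \textit{Example 2: Stable Model} --

Regularity cannot simply be dropped. A spectrally negative stable law of index $3/2$ has $\Psi(\theta)=\theta^{3/2}$ on $\Theta=[0,\infty)$. Formula \eqref{coef} gives $c(\theta)=-\theta^{-3/2}/9<0$ for every $\theta>0$.

\subsection{Dimension Three or More}

The following heuristic suggests that the situation changes at $p=3$. Near the quadratic model, $L$ is close to the Laplacian and $\rho_1$ is of second order in the perturbation. By \eqref{identity}, one then looks for a bounded, strictly subharmonic $u$, and such functions exist on $\RR^p$ only for $p\ge3$. An actual example must also have a $\Psi$ that is a cumulant-generating function, and its remainder term must be controlled uniformly in $\theta$ and $n$.

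\medskip\noindent
-- \textit{Example 3: Mittag-Leffler Normal Mixture Model} --

Let $\gamma>0$, $b>0$ and $\lambda\triangleq1+\gamma$. By Pollard \cite{Pollard}, there is a random variable $W>0$ whose moment-generating function is the Mittag-Leffler function
\[
E[e^{sW}]=\mathcal E(s)\triangleq\sum_{j=0}^\infty\frac{s^j}{(j/\lambda)!},\qquad s\in\RR .
\]
Let $\mathcal M_{\gamma,b}$ be the model on $\RR^p$ with $\xi(x)=x$ and
\[
d\mu=E\bigl[e^{bW}(2\pi W)^{-p/2}e^{-|x|^2/(2W)}\bigr]dx .
\]
Then
\[
\Psi(\theta)=\log\mathcal E\bigl(b+|\theta|^2/2\bigr).
\]
Here $\Theta=H=\RR^p$. Thus the model is regular, and the MLE exists for every sample.

\begin{theo}
\label{theo:example}
Let $p\ge3$ and $0<\gamma\le(p-2)/30$. There are $b>0$ and $\epsilon>0$ such that, in the model $\mathcal M_{\gamma,b}$,
\begin{equation}
\label{gain}
R_n(\theta)\le\frac p{2n}-\frac{\epsilon}{n^2\,(b+|\theta|^2/2)^{1+\gamma}}
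\qquad\text{for all }\theta\in\RR^p\text{ and all }n\ge1 .
\end{equation}
In this model $n^2(R_n(\theta)-p/(2n))\to c(\theta)<0$ for each $\theta$, and
\begin{equation}
\label{limit}
\lim_{|\theta|\to\infty}\bigl(-c(\theta)\bigr)D[\theta\,|\,0]
=K(p,\gamma)\triangleq\frac{\gamma}{1+\gamma}\cdot\frac{9p(p-2)-4\gamma(6p-1)}{24}.
\end{equation}
\end{theo}
\begin{proof}
See Section \ref{app:example}.
\end{proof}

Theorems \ref{theo:rigid} and \ref{theo:example} answer the first question.

\begin{coro}
A regular exponential family of dimension $p$ with $R_n(\theta)<p/(2n)$ for all $\theta\in\Theta$ and all $n\ge1$ exists if and only if $p\ge3$.
\end{coro}

\section{Limit of Improvement and Sample Size}
\label{sec:bound}

\subsection{Lower Bound for the Second-Order Term}

The gain in Theorem \ref{theo:example} decays like the reciprocal of the divergence to $\theta=0$. The next theorem shows that no regular model can keep a gain that decays more slowly throughout its parameter space.

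\begin{theo}
\label{theo:lower}
Let $\mathcal M$ be a regular model of any dimension $p$, and let $\theta_0\in\Theta$.
\begin{enumerate}
\item[(i)] For every $t>0$,
\[
\sup\bigl\{c(\theta)\,\big|\,D[\theta\,|\,\theta_0]<t\bigr\}\ge-\frac{19\,p(p+2)}{t}.
\]
\item[(ii)] If $A>0$ and
\begin{equation}
\label{decay}
c(\theta)\le-\frac{K}{A+D[\theta\,|\,\theta_0]}\qquad\text{for all }\theta\in\Theta,
\end{equation}
then $K\le3p^2/8$.
\end{enumerate}
\end{theo}
\begin{proof}
See Section \ref{app:lower}.
\end{proof}

Let $K_p$ be the supremum of the numbers $K$ for which \eqref{decay} holds for some regular model of dimension $p$, some $\theta_0$ and some $A>0$.

\begin{coro}
$K_1=K_2=0$, and $0<K_p\le3p^2/8$ for $p\ge3$. As $p\to\infty$,
\[
K_p=\frac38\,p^2\bigl(1-O(p^{-1/2})\bigr).
\]
\end{coro}
\begin{proof}
The quadratic model gives $K_p\ge0$. The upper bounds follow from Theorems \ref{theo:rigid} and \ref{theo:lower}. In the model of Theorem \ref{theo:example}, let $\theta_0=0$ and $0<K<K(p,\gamma)$. By \eqref{limit}, there is a compact set outside which \eqref{decay} holds for every $A>0$. On that set $c$ is continuous and negative, so \eqref{decay} holds there too when $A$ is large. Hence $K_p\ge K(p,\gamma)>0$. For large $p$, the choice $\gamma=\sqrt p$ is allowed and gives the last assertion.
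\end{proof}

The choice $\gamma=(p-2)/30$ gives $K(p,\gamma)\ge p(p-2)/93$. Therefore, for $p\ge3$ and large $t$, the order $p^2/t$ in Theorem \ref{theo:lower}(i) is attained up to an absolute constant.

\subsection{$p-n$ Criterion}

\begin{coro}
\label{coro:pn}
For every regular model and every $\epsilon>0$, there is a $\theta\in\Theta$ such that
\[
R_n(\theta)\ge\frac{p}{2(n+\epsilon)}
\]
for all sufficiently large $n$. For these $n$, $\sup_\theta R_n(\theta)\le C$ implies $n\ge p/(2C)-\epsilon$.
\end{coro}
\begin{proof}
Theorem \ref{theo:lower}(i) with a large $t$ gives a $\theta$ with $c(\theta)>-p\epsilon/4$. By \eqref{liminf}, eventually $R_n(\theta)\ge p/(2n)-p\epsilon/(4n^2)$. For $n\ge\epsilon$, this is at least $p/(2(n+\epsilon))$.
\end{proof}

The threshold proposed in \cite{Sheena21} for the Bayes error rate $1/2-\alpha$ is $C=8\alpha^2$. For the quadratic model it leads to $n\ge p/(16\alpha^2)$. Corollary \ref{coro:pn} shows that, for a fixed regular model and large $n$, this requirement cannot be relaxed by any fixed positive amount if it must hold at every parameter. The statement concerns the risk itself, rather than the plug-in estimate of the risk used in \cite{Sheena21}.

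Two questions are not settled here. One is the exact value of $K_p$ for $p\ge3$. The other is whether $\sup_\theta R_n(\theta)\ge p/(2n)$ holds for every regular model at each fixed $n$.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:second}}
\label{app:second}

The following version of the usual expansion has uniform constants, which are needed for Theorem \ref{theo:example}. For a function $F$, let $c_F$ denote \eqref{coef} computed from the derivatives of $F$ at $0$. It is unchanged by an invertible linear change of variables, and $c_{aF}=c_F/a$ for $a>0$.

\begin{lemm}
\label{lem:local}
Let $F$ be smooth on $B=\{z\in\RR^p\,|\,|z|\le r\}$, with $F(0)=0$ and $\nabla F(0)=0$. Suppose that on $B$ one has $\ddot F\ge\Lambda^{-1}I$ and that all derivatives of $F$ up to order six are bounded by $\Lambda$. Let $\nu\ge1$, and let $Y$ be a random vector with
\[
\log E[e^{\nu z\cdot Y}]=\nu F(z),\qquad z\in B.
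\]
Put $\delta=r/(4\Lambda)$. For $|y|\le\delta$, the equation $\nabla F(z)=y$ has a unique solution $z(y)\in B$. Moreover,
\[
E|Y|^5\le C\nu^{-5/2},\qquad
\Bigl|E\bigl[F(z(Y));\,|Y|\le\delta\bigr]-\frac p{2\nu}-\frac{c_F}{\nu^2}\Bigr|\le C\nu^{-5/2},
\]
where $C$ depends only on $p$, $r$ and $\Lambda$.
\end{lemm}

\begin{proof}
For $z\in B$, the quantity $E[e^{z\cdot\sqrt\nu Y}]=\exp(\nu F(z/\sqrt\nu))$ is bounded by a constant. This gives the moment bound.

For $|y|\le\delta$, the strictly convex function $F(z)-y\cdot z$ vanishes at $0$ and is positive on $\partial B$. Hence it has a unique critical point $z(y)$. By the inverse function theorem, the derivatives of $z(y)$ up to order five are bounded in terms of $p$ and $\Lambda$.

To compute the Taylor polynomial of $F(z(y))$, make a linear change of variables so that $\ddot F(0)=I$. Let $F_3$ and $F_4$ be the tensors of third and fourth derivatives at $0$, and let $F_3[y,y]$ be the vector with components $F_{ijk}y_jy_k$. Inversion of $\nabla F$ gives
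\[
z(y)=y-\tfrac12F_3[y,y]+\tfrac12F_3\bigl[y,F_3[y,y]\bigr]-\tfrac16F_4[y,y,y]+O(|y|^4).
\]
Therefore $F(z(y))=P(y)+O(|y|^5)$, where
\[
P(y)=\tfrac12|y|^2-\tfrac13F_3[y,y,y]+\tfrac38\bigl|F_3[y,y]\bigr|^2-\tfrac18F_4[y,y,y,y].
\]
Outside the truncation region $|P(y)|\le C|y|^5$. So the truncated expectation equals $E[P(Y)]+O(\nu^{-5/2})$. The $j$th cumulant tensor of $Y$ is $\nu^{1-j}$ times the $j$th derivative of $F$ at $0$. Hence
\[
E[P(Y)]=\frac p{2\nu}+\frac1{\nu^2}\Bigl(-\frac13\rho_1+\frac38(2\rho_1+\rho_2)-\frac38\rho_3\Bigr)+O(\nu^{-3}),
\]
and the expression in parentheses is $c_F$.
\end{proof}

Apply Lemma \ref{lem:local} with $F(z)=D[\theta\,|\,\theta+z]$, $Y=\bar\xi-\eta(\theta)$ and $\nu=n$. When $|Y|\le\delta$, the MLE is $\theta+z(Y)$ and the loss is $F(z(Y))$. Otherwise the loss is nonnegative. This proves \eqref{liminf}.

For \eqref{identity}, write the Fisher inner product of two gradients as
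\[
\Gamma(f,h)\triangleq\Psi^{ij}\frac{\partial f}{\partial\theta^i}\frac{\partial h}{\partial\theta^j}
=\Psi_{ij}\frac{\partial f}{\partial\eta_i}\frac{\partial h}{\partial\eta_j},\qquad
\Gamma(f)\triangleq\Gamma(f,f).
\]
Since $u_k=\Psi^{ij}\Psi_{ijk}$ and $\partial\Psi^{ij}/\partial\theta^i=-\Psi^{jk}u_k$,
\begin{equation}
\label{Lform}
Lf=\Psi^{ij}f_{ij}-\Gamma(u,f).
\end{equation}
Furthermore, $\Gamma(u)=\rho_2$ and $\Psi^{kl}u_{kl}=\rho_3-\rho_1$. Thus $Lu=\rho_3-\rho_1-\rho_2$, which gives \eqref{identity}. \qed

\subsection{Estimate of the Fisher Determinant}
\label{app:det}

In coordinates where $\ddot\Psi=I$ at a given point,
\[
0\le\sum_{i,j,k}\Bigl(\Psi_{ijk}-\frac{u_i\delta_{jk}+u_j\delta_{ik}+u_k\delta_{ij}}{p+2}\Bigr)^2
=\rho_1-\frac{3\rho_2}{p+2}.
\]
Together with \eqref{identity}, this yields the basic inequality
\begin{equation}
\label{basic}
Lu\ge-\frac83\,c+\frac{\Gamma(u)}{3(p+2)}.
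\end{equation}

The model is said to be \emph{normalized at} $\theta_0$ when $\theta$, $\xi$ and $d\mu$ are replaced by $\theta-\theta_0$, $\xi-\eta(\theta_0)$ and $g(x;\theta_0)d\mu$. This changes none of $c$, $u$, $L$ and $\Gamma$. Functions are regarded as functions of $\theta$ or of $\eta$, as convenient. After normalization,
\[
\Psi=D[0\,|\,\theta]\ge0,\qquad\Phi=D[\theta\,|\,0]\ge0,\qquad\Psi+\Phi=\theta\cdot\eta .
\]
The definitions and \eqref{Lform} give
\begin{equation}
\label{rules}
L\Phi=p,\qquad L\Psi=p-\Gamma(u,\Psi),\qquad
\Gamma(\Psi,f)=\eta_i\frac{\partial f}{\partial\eta_i},\qquad
\Gamma(\Psi,\Phi)=\theta\cdot\eta\ge0 .
\end{equation}

Each set $\{\Psi\le T\}$ is a compact subset of $\Theta$. Indeed, it is closed by lower semicontinuity, and it is bounded because the convex function $\Psi$ has a strict minimum at $0$. Also, $\Phi(\eta)\ge r|\eta|-\max_{|\theta|=r}\Psi(\theta)$ for a small $r>0$. Hence
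\begin{equation}
\label{linear}
|\eta|\le C_0\bigl(1+\Phi(\eta)\bigr)
\end{equation}
for a constant $C_0$, and $H_t\triangleq\{\eta\in H\,|\,\Phi(\eta)<t\}$ is bounded. The closure of $H_t$ may meet the boundary of $H$, as happens for discrete models. For this reason, the next proof uses a barrier in $\Psi$ as well as one in $\Phi$. The last inequality in \eqref{rules} allows the two to be combined.

\begin{lemm}
\label{lem:det}
Let the model be regular and normalized, and suppose that $c\le0$ on $H_t$. Let $Q(\eta)$ be a smooth convex function on $H_t$ with bounded gradient, $0\le Q\le1$ and $\det\ddot Q\ge\sigma>0$. Then, on $H_t$,
\[
e^{u}\Bigl(1-\frac\Phi t\Bigr)^{6(p+2)}\le\frac{e^{p+2}}{\sigma}\Bigl(\frac9t\Bigr)^p .
\]
\end{lemm}

\begin{proof}
Put $m=p+2$ and $q=\frac m3(1+Q)^2$. The oscillation of $q$ is at most $m$, and
\[
Lq=\frac{2m}3\bigl((1+Q)LQ+\Gamma(Q)\bigr),\qquad
\frac{\Gamma(q)}{3m}\le\frac{16m}{27}\Gamma(Q).
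\]
The arithmetic--geometric mean inequality gives $LQ=\mathrm{tr}(\ddot\Psi\ddot Q)\ge p(\sigma e^u)^{1/p}$. Hence
\begin{equation}
\label{Lq}
Lq-\frac{\Gamma(q)}{3m}\ge\frac{2mp}3(\sigma e^u)^{1/p}.
\end{equation}

For $T>0$, define on $\Omega=\{\Phi<t,\ \Psi<T\}$
\[
v=-6m\log(1-\Phi/t),\qquad w=-6m\log(1-\Psi/T),\qquad Z=u+q-v-w .
\]
The closure of $\Omega$ is compact in $\Theta$, and $Z\to-\infty$ at its boundary. Thus $Z$ has a maximum point in $\Omega$. At this point $\nabla(u+q)=\nabla(v+w)$ and $LZ\le0$. By \eqref{rules},
\[
Lv+Lw=\frac{6mp}{t-\Phi}+\frac{6mp}{T-\Psi}+\frac{\Gamma(v)+\Gamma(w)}{6m}-\Gamma(u,w).
\]

The last two terms are now bounded at the maximum point. Since $\Gamma(v,w)\ge0$, inequality \eqref{basic} gives
\[
\frac{\Gamma(v)+\Gamma(w)}{6m}\le\frac{\Gamma(v+w)}{6m}=\frac{\Gamma(u+q)}{6m}
\le\frac{\Gamma(u)+\Gamma(q)}{3m}\le Lu+\frac{\Gamma(q)}{3m}.
\]
Next,
\[
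-\Gamma(u,w)=\Gamma(q,w)-\Gamma(v,w)-\Gamma(w)\le\Gamma(q,w)
=\frac{6m}{T-\Psi}\,\eta_i\frac{\partial q}{\partial\eta_i}\le\frac{C_1}{T-\Psi}.
\]
Here $C_1\ge0$ is independent of $T$, because $H_t$ and the gradient of $q$ are bounded. Inserting these bounds and \eqref{Lq} into $LZ\le0$ gives
\[
(\sigma e^u)^{1/p}\le\frac9{t-\Phi}+\frac{C_2}{T-\Psi},
\]
with $C_2$ independent of $T$.

Because $6m/p\ge1$, it follows that $\sigma e^{u-v-w}\le(9/t+C_2/T)^p$ at the maximum point. Consequently, everywhere in $\Omega$,
\[
\sigma e^{u-v-w}\le e^m(9/t+C_2/T)^p .
\]
Fix a point of $H_t$ and let $T\to\infty$. Then $w\to0$, and the result follows.
\end{proof}

By \eqref{linear}, the function $Q=|\eta|^2/(C_0(1+t))^2$ can always be used. Put
\[
U(s)\triangleq\sup\{u\,|\,\Phi\le s\}.
\]
If $c\le0$ on $H_t$, then $U(s)<\infty$ for all $s<t$. If $c\le0$ everywhere, the choice $t=2s$ gives
\begin{equation}
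\label{upper}
U(s)\le p\log s+O(1),\qquad s\to\infty .
\end{equation}

\subsection{Proof of Theorem \ref{theo:rigid}}
\label{app:rigid}

Adjoining an independent normal coordinate with unknown mean does not change $c$. It therefore suffices to treat $p=2$. Normalize the model at any point, and suppose that $c\le0$. Let
\[
dV\triangleq e^{u/2}d\theta=(\det\ddot\Phi)^{1/2}d\eta
\]
be the Fisher volume. The objects $c$, $\Gamma$ and $dV$ are invariant under linear changes of $\xi$. In this proof, $B_r$ is the open disc of radius $r$ about $0$ in the $\eta$ plane, and $c_0,c_1,C$ are positive absolute constants.

\medskip\noindent
\textbf{Step 1: A centered K-L ball.}
Fix $t>0$. For $\tau\in\RR^2$, put
\[
h_\tau(\eta)=t+\tau\cdot\eta-\Phi(\eta),\qquad J(\tau)=\int_H\max(h_\tau,0)\,d\eta .
\]
By Fatou's lemma, $J$ is lower semicontinuous. Since $\Phi<t$ near $0$, $J(\tau)\to\infty$ as $|\tau|\to\infty$.

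Suppose that $\tau\notin\Theta$. Then $\sup_Hh_\tau=t+\Psi(\tau)=\infty$ by conjugacy. Choose $r$ such that $h_\tau>0$ on $B_r\subset H$. For any $\eta\in H$, concavity gives $h_\tau\ge h_\tau(\eta)/2$ on $(\eta+B_r)/2$. Hence $J(\tau)=\infty$.

For $\tau\in\Theta$, the argument for \eqref{linear} shows that $\{h_\tau>0\}$ is bounded, locally uniformly in $\tau$. The set $\{h_\tau=0\}$ has measure zero by strict concavity. Thus $J$ is finite and differentiable on $\Theta$, with gradient $\int_{\{h_\tau>0\}}\eta\,d\eta$.

It follows that $J$ has a minimizer $\tau\in\Theta$. For this $\tau$, the bounded open convex set
\[
S=\{\eta\in H\,|\,h_\tau(\eta)>0\}=\{\eta\in H\,|\,D[\theta(\eta)\,|\,\tau]<t'\},\qquad t'=t+\Psi(\tau),
\]
has centroid $0$. A planar convex set with centroid $0$ satisfies $-S\subset2S$. Since $t+\tau\cdot\eta>\Phi\ge0$ on $S$, evaluation at $-\eta/2$ gives $\tau\cdot\eta<2t$ for $\eta\in S$. Therefore
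\[
0\le\Phi<3t\ \text{ on }S,\qquad t\le t'=\max_Sh_\tau\le3t .
\]

By John's theorem, a symmetric planar convex body lies between a centered ellipse and $\sqrt2$ times that ellipse. Apply this to $S\cap(-S)$, which contains $S/2$. After a linear change of $\xi$,
\[
B_4\subset S\subset B_{12}.
\]
On $B_2$, concavity gives $h_\tau\ge t/2$, so $1-D[\theta\,|\,\tau]/t'=h_\tau/t'\ge1/6$. Apply Lemma \ref{lem:det} to the model normalized at $\tau$, with height $t'$ and with the function $Q$ that equals $|\eta|^2/144$ in the present coordinates. It gives $e^u\le Ct^{-2}$ on $B_2$. Hence the convex function $f=\Phi/t$ satisfies
\begin{equation}
\label{normal}
f(0)=0,\qquad0\le f\le3\ \text{ on }B_4,\qquad
\det\ddot f\ge c_0\ \text{ and }\ |\nabla f|\le\tfrac32\ \text{ on }B_2 .
\end{equation}

\medskip\noindent
\textbf{Step 2: Strict convexity.}
Let $\delta>0$ be the value of $f$ at a point of the unit circle. Choose orthonormal coordinates $(x,y)$ in which this point is $(1,0)$. By convexity and \eqref{normal},
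\[
0\le f(x,y)\le\delta+2y\qquad\text{on }[0,1]^2 .
\]
Convexity in $x$ then gives $|f_x|\le3(\delta+2y)$ for $1/3\le x\le2/3$. Since $f_{xx}f_{yy}\ge c_0$, the Cauchy--Schwarz inequality yields
\[
\frac{c_0}9\le\int_{1/3}^{2/3}f_{xx}\,dx\int_{1/3}^{2/3}f_{yy}\,dx
\le6(\delta+2y)\int_{1/3}^{2/3}f_{yy}\,dx .
\]
Divide by $6(\delta+2y)$, integrate over $0\le y\le1$, and use $|f_y|\le3/2$. The result is
\[
\frac{c_0}{108}\log\Bigl(1+\frac2\delta\Bigr)\le1 .
\]
Thus $\delta\ge c_1$. By convexity, $\{\Phi<c_1t\}\subset B_1$.

\medskip\noindent
\textbf{Step 3: Cutoff functions of bounded energy.}
Take a smooth $\varphi_t$ with compact support in $B_2$, with $\varphi_t=1$ on $B_1$, $0\le\varphi_t\le1$ and $|\nabla\varphi_t|\le2$. In two dimensions, $\ddot\Phi^{-1}(\det\ddot\Phi)^{1/2}$ is unchanged when $\Phi$ is multiplied by a constant. Also, the largest eigenvalue of $\ddot f^{-1}$ is at most $\Delta f/\det\ddot f$, where $\Delta$ is the Euclidean Laplacian. By \eqref{normal} and the divergence theorem,
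\[
\int\Gamma(\varphi_t)\,dV\le\frac4{\sqrt{c_0}}\int_{B_2}\Delta f\,d\eta\le\frac{24\pi}{\sqrt{c_0}} .
\]
Return to the original coordinates. For every $t>0$, there is now a smooth function $\varphi_t$ with compact support in $\Theta$ such that
\[
0\le\varphi_t\le1,\qquad\varphi_t=1\ \text{ on }\{\Phi<c_1t\},\qquad\int\Gamma(\varphi_t)\,dV\le C .
\]

\medskip\noindent
\textbf{Step 4: Constancy of $u$.}
By \eqref{basic}, $Lu\ge0$. Integration by parts in $\theta$ gives
\[
0\le\int\varphi_t^2\,(Lu)\,e^{u/2}d\theta
=-2\int\varphi_t\Gamma(\varphi_t,u)\,dV-\frac12\int\varphi_t^2\Gamma(u)\,dV .
\]
The gradient of $\varphi_t$ vanishes on $\{\Phi<c_1t\}$. Hence
\begin{equation}
\label{cacc}
\int\varphi_t^2\Gamma(u)\,dV\le4\sqrt C\Bigl(\int_{\{\Phi\ge c_1t\}}\varphi_t^2\Gamma(u)\,dV\Bigr)^{1/2}.
\end{equation}
In particular, the left-hand side is at most $16C$. Letting $t\to\infty$ shows that $\int\Gamma(u)\,dV<\infty$. The right-hand side of \eqref{cacc} therefore tends to zero, and $\Gamma(u)\equiv0$.

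Thus $u$ is constant, and \eqref{identity} gives $\rho_1=24c\le0$. All third derivatives of $\Psi$ vanish, so $\Psi$ is a quadratic polynomial on $\Theta$. By lower semicontinuity, $\Psi$ would be finite at any boundary point of $\Theta$. Since $\Theta$ is open, it has no boundary point, and $\Theta=\RR^2$. This proves the first assertion. The second follows from \eqref{liminf}. \qed

\subsection{Proof of Theorem \ref{theo:example}}
\label{app:example}

\noindent
\textbf{Step 1: The power function.}
For $v\in\RR^p$ with $\tau=|v|^2\le2$, put
\[
w_v(z)=1+v\cdot z+|z|^2/2,\qquad P=P_v=w_v^{\,\lambda}.
\]
To compute $c_P$, take $v=\sqrt\tau e_1$. At $z=0$ the Hessian is diagonal, and for $j,l\ge2$ (without summation)
\begin{gather*}
P_{11}=\lambda(1+\gamma\tau),\qquad P_{jj}=\lambda,\\
P_{111}=\lambda\gamma\sqrt\tau\,\bigl(3+(\gamma-1)\tau\bigr),\qquad P_{1jj}=\lambda\gamma\sqrt\tau,\\
P_{1111}=\lambda\gamma\bigl(3+6(\gamma-1)\tau+(\gamma-1)(\gamma-2)\tau^2\bigr),\\
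P_{11jj}=\lambda\gamma\bigl(1+(\gamma-1)\tau\bigr),\qquad P_{jjll}=\lambda\gamma(1+2\delta_{jl}).
\end{gather*}
Apart from permutations of the indices, the other third derivatives vanish. Put
\[
y=\frac\tau{1+\gamma\tau}\in[0,2],\qquad
x=\gamma y\in\Bigl[0,\frac{2\gamma}{1+2\gamma}\Bigr],\qquad
h=1+\frac{2-\tau}{1+\gamma\tau}\in[1,3].
\]
Then
\begin{equation}
\label{rhos}
\begin{split}
\frac\lambda\gamma\rho_1&=x\bigl(h^2+3(p-1)\bigr),\qquad
\frac\lambda\gamma\rho_2=x(h+p-1)^2,\\
\frac\lambda\gamma\rho_3&=p(p+2)-2(p+2)y+2y^2+3xy-2x^2 .
\end{split}
\end{equation}
The polynomial $p(p+2)-2(p+2)y+2y^2$ decreases on $[0,2]$ to the value $p(p-2)$. Therefore $\lambda\rho_3/\gamma\ge p(p-2)-2x$, and
\[
\frac{24\lambda}\gamma\,c_P\le x(9p^2+66p+114)-9p(p-2)
\le\frac{2\gamma(84p+114)-9p(p-2)}{1+2\gamma}.
\]
For $\gamma\le(p-2)/30$, the numerator is at most $(p-2)(114-51p)/15$, which is negative when $p\ge3$. Thus there is an $\epsilon=\epsilon(p,\gamma)>0$ such that
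\begin{equation}
\label{negative}
c_{P_v}\le-3\epsilon\qquad\text{whenever }|v|^2\le2 .
\end{equation}
At $\tau=2$ one has $h=1$, $x=2\gamma/(1+2\gamma)$ and $y=2(1-x)$. Then \eqref{rhos} gives
\begin{equation}
\label{endpoint}
-\frac{24\lambda}\gamma\,c_P=9p(p-2)-x(9p^2-6p-2)
=\frac{9p(p-2)-4\gamma(6p-1)}{1+2\gamma}.
\end{equation}

\medskip\noindent
\textbf{Step 2: Rescaling of the model.}
The Mittag-Leffler function satisfies
\[
\mathcal E(\zeta)=\lambda\exp(\zeta^\lambda)+O(|\zeta|^{-1})
\]
as $|\zeta|\to\infty$, uniformly in the sector $|\arg\zeta|\le\pi/(2\lambda)$ \cite[Section 18.1]{Erdelyi}. Write
\[
k(s)\triangleq\log\mathcal E(s)=s^\lambda+\log\lambda+\omega(s).
\]
For large real $s$, the disc $|\zeta-s|\le1$ lies in this sector, and $\mathrm{Re}\,\zeta^\lambda\ge s$ on it. Hence $\omega$ extends analytically to the disc and is $O(e^{-s})$ there. By Cauchy's estimates, $\omega^{(j)}(s)=O(e^{-s})$ for each $j$. In particular, $b\ge1$ can be taken so large that $k'(s)\ge s^{\lambda-1}$ for all $s\ge b$.

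Fix $\theta$ and $n$, and define
\begin{gather*}
s=b+|\theta|^2/2,\qquad v=\theta/\sqrt s,\qquad\nu=ns^\lambda,\\
F(z)=s^{-\lambda}D[\theta\,|\,\theta+\sqrt s\,z],\qquad
Y=s^{1/2-\lambda}\bigl(\bar\xi-\eta(\theta)\bigr).
\end{gather*}
Then $|v|^2<2$ and $\log E_\theta[e^{\nu z\cdot Y}]=\nu F(z)$. The vector $\hat z=(\hat\theta-\theta)/\sqrt s$ solves $\nabla F(\hat z)=Y$, and
\[
R_n(\theta)=s^\lambda E_\theta[F(\hat z)],\qquad c(\theta)=s^{-\lambda}c_F .
\]
Up to an affine function of $z$,
\[
F(z)=P_v(z)+s^{-\lambda}\omega\bigl(s\,w_v(z)\bigr).
\]
On $|z|\le1/4$ one has $1/2\le w_v\le2$. There $\ddot P_v\ge\lambda2^{-\gamma}I$, and the derivatives of $P_v$ up to order six are bounded uniformly in $v$. The derivatives of the second summand up to order six tend to zero as $s\to\infty$, uniformly in $v$ and $z$. Since $s\ge b$, for large $b$ Lemma \ref{lem:local} applies with $r=1/4$ and with $\Lambda$ depending only on $p$ and $\gamma$. Moreover,
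\begin{equation}
\label{close}
c_F-c_{P_v}\to0\qquad\text{as }s\to\infty,\text{ uniformly in }v.
\end{equation}

\medskip\noindent
\textbf{Step 3: The uniform remainder.}
Note that $\eta(\theta)=k'(s)\theta$ and $\bar\xi=k'(b+|\hat\theta|^2/2)\hat\theta$. The function $k'$ is increasing, since $k$ is a cumulant-generating function. If $|\hat\theta|\ge|\theta|$, it follows that
\[
|\hat\theta|\le\frac{|\bar\xi|}{k'(s)}\le|\theta|+\sqrt s\,|Y| .
\]
The outer inequality is trivial if $|\hat\theta|<|\theta|$. Hence always $|\hat z|\le3+|Y|$. By convexity,
\[
0\le F(\hat z)\le\hat z\cdot Y\le(3+|Y|)|Y| .
\]
With $\delta$ as in Lemma \ref{lem:local}, the event $\{|Y|>\delta\}$ thus contributes $O(E|Y|^5)=O(\nu^{-5/2})$ to $E_\theta[F(\hat z)]$. Consequently,
\begin{equation}
\label{uniform}
\Bigl|n^2s^\lambda\Bigl(R_n(\theta)-\frac p{2n}\Bigr)-c_F\Bigr|\le\frac{C}{\sqrt{ns^\lambda}}
\end{equation}
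for all $\theta$, all $n\ge1$ and all large $b$, where $C$ depends only on $p$ and $\gamma$.

By \eqref{negative} and \eqref{close}, $b$ can be chosen so that $c_F\le-2\epsilon$ for all $\theta$ and $Cb^{-\lambda/2}\le\epsilon$. Then \eqref{uniform} proves both \eqref{gain} and the convergence to $c(\theta)<0$.

Finally, let $|\theta|\to\infty$ with $b$ fixed. Then $|v|^2\to2$ and
\[
s^{-\lambda}D[\theta\,|\,0]=s^{-\lambda}\bigl(k'(s)|\theta|^2-k(s)+k(b)\bigr)\to2\lambda-1=1+2\gamma .
\]
Combining this with \eqref{endpoint} and \eqref{close} gives \eqref{limit}. \qed

\subsection{Proof of Theorem \ref{theo:lower}}
\label{app:lower}

Normalize the model at $\theta_0$. A negative second-order term forces $U$ to grow, as the next lemma shows, while Lemma \ref{lem:det} limits that growth.

\begin{lemm}
\label{lem:growth}
Let $U(s)<\infty$, and let $G$ be smooth and concave on $[0,s]$ with $G'>0$. If $Lu\ge p\,G'(\Phi)$ on $\{\Phi\le s\}$, then
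\[
U(s)-U(s')\ge G(s)-G(s'),\qquad0\le s'<s .
\]
\end{lemm}

\begin{proof}
Take $0<a<1$ and $0<\delta<(1-a)G'(s)$, and put $Z=u-aG(\Phi)-\delta\Psi$. On $\{\theta\in\Theta\,|\,\Phi\le s\}$, the function $u$ is bounded above. Since the sublevel sets of $\Psi$ are compact, $Z$ attains a maximum on this set.

Suppose that $\Phi<s$ at a maximum point. There $\nabla u=aG'\nabla\Phi+\delta\nabla\Psi$, so \eqref{rules} gives $\Gamma(u,\Psi)\ge0$ and $L\Psi\le p$. By concavity, $L(G(\Phi))\le pG'(\Phi)$. Hence
\[
LZ\ge(1-a)pG'(\Phi)-\delta p>0,
\]
which is impossible at an interior maximum.

Thus $\Phi=s$ at the maximum point, and $\max Z\le U(s)-aG(s)$. At every point with $\Phi\le s'$, this gives
\[
u\le U(s)-a\bigl(G(s)-G(s')\bigr)+\delta\Psi .
\]
Let $\delta\to0$, then let $a\to1$, and take the supremum over these points.
\end{proof}

For (i), suppose that $c\le-d<0$ on $H_t$. By Section \ref{app:det}, $U(s)$ is finite for $s<t$. By \eqref{basic}, Lemma \ref{lem:growth} applies with $G(s)=8ds/(3p)$ and gives
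\begin{equation}
\label{rise}
U(3t/4)-U(t/2)\ge\frac{2dt}{3p}.
\end{equation}
Now use $Q(\eta)=2\Phi(\eta/2)/t$ in Lemma \ref{lem:det}. For $\eta\in H_t$, convexity gives $\Phi(\eta/2)<t/2$. Hence $0\le Q\le1$ and
\[
\det\ddot Q(\eta)=(2t)^{-p}\det\ddot\Phi(\eta/2)\ge(2t)^{-p}e^{-U(t/2)}.
\]
The gradient of $Q$ is bounded, because $H$ is open and convex and contains $0$, so that $\frac12\overline{H_t}$ is a compact subset of $H$. Lemma \ref{lem:det} therefore gives
\[
U(3t/4)-U(t/2)\le p\log18+(p+2)(1+6\log4)\le12.3\,(p+2).
\]
Comparison with \eqref{rise} yields $d\le19p(p+2)/t$.

For (ii), one may assume $K>0$. Then $c\le0$ everywhere, so $U$ is finite and \eqref{upper} holds. By \eqref{basic} and \eqref{decay}, Lemma \ref{lem:growth} applies with $G(s)=\frac{8K}{3p}\log(A+s)$ and $s'=0$. Hence
\[
u(0)+\frac{8K}{3p}\log\Bigl(1+\frac sA\Bigr)\le U(s)\le p\log s+O(1).
\]
Dividing by $\log s$ and letting $s\to\infty$ gives $K\le3p^2/8$. \qed

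\end{document}
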